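# Robust Linear Regression up to Twice the ℓ₁ Breakdown Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\boldsymbol m(A)$ be the number of arbitrary outliers that the ℓ₁ estimator corrects on a design $A$. Liu, Cosman and Rao proved that their algorithm AROSI also corrects $\boldsymbol m(A)$ outliers, and up to $1.5\,\boldsymbol m(A)$ if the outlier magnitudes have a gap that grows with $\boldsymbol m(A)$. We show that halving the threshold of AROSI in each iteration gives exact recovery on every design whenever $q+b\le 2\boldsymbol m(A)$. Here $q$ is the number of outliers and $b\le q$ is the largest number of them with comparable magnitudes. No estimator can replace $2\boldsymbol m(A)$ by $2\boldsymbol m(A)+1$. If $\boldsymbol m(A)$ is proportional to the sample size and the inequality has proportional slack, then "comparable" means within a constant factor, and a threshold of the order of the inlier noise gives stable recovery. We also determine the cost of going further when the sparsest solution is unique. An excess of $t$ outliers can be handled in time $L^{O(t)}$, where $L$ is the input length, and it requires time $L^{\Omega(t)}$ under the randomized Exponential Time Hypothesis.**

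***Index Terms*—Breakdown point, computational complexity, iterative support detection, ℓ₀ regularization, robust linear regression.**

## I. Introduction

Consider the regression model

$$y=Ax+e+\eta, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank, $\eta$ is small inlier noise, and $e$ has $q$ nonzero entries, called outliers. Both $e$ and $\eta$ may depend on $A$ and $x$. When $\eta=0$, the ℓ₁ estimator $\arg\min_z\|y-Az\|_1$ [2] recovers $x$ for all such $e$ if and only if $q\le\boldsymbol m(A)$ [3]. For tall Gaussian designs, $\boldsymbol m(A)\approx0.239m$ [4], [5].

Liu, Cosman and Rao [1] introduced AROSI, which alternates between an ℓ₁ fit and the removal of rows whose residual exceeds a fixed threshold. Their main exact recovery theorem [1, Thm. 3] assumes $q\le\boldsymbol m(A)$, and [1, Thm. 6] is its noisy version. Under a large gap between two groups of outlier magnitudes, [1, Thm. 7] reaches $1.5\,\boldsymbol m(A)$.

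The other closest work is the iterative support detection of Wang and Yin [6]. They proposed truncated ℓ₁ fits with geometrically decreasing thresholds and analyzed single steps, but left a recovery guarantee for the iteration open. Khajehnejad *et al.* [7] proved that one reweighting step strictly improves the weak ℓ₁ threshold for Gaussian matrices and random signals. For deterministic designs, the convergence theory of reweighted least squares in [8] assumes a property that implies $q\le\boldsymbol m(A)$. Larger outlier fractions can be handled under distributional assumptions on $A$, by list decoding [9] or when the outliers are independent of the design [10]. On the negative side, the null space property and subspace distortion are hard to evaluate [11], [12]. Those results concern certifying a matrix, rather than decoding with a matrix that is promised to be good.

This paper replaces the hypothesis $q\le\boldsymbol m(A)$ of [1, Thm. 3] by the weaker hypothesis $q+b\le2\boldsymbol m(A)$ and shows that the new bound is sharp. Section II describes the algorithm. Section III gives the recovery guarantees, and Section IV the computational limits. Section V concludes, and the longer proofs are in the appendices.

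*Notation:* $E$ is the support of $e$, $q=|E|$, and $e_{\min}=\min_{i\in E}|e_i|$. The restriction of a vector $h$ to an index set $T$ is $h_T$, and $T^c$ is the complement of $T$. We write $F_j(h)$ for the sum of the $j$ largest values $|h_i|$, with $F_j(h)=\|h\|_1$ for $j\ge m$. The error of an estimate $z$ is $D(z)=\|A(z-x)\|_1$.

## II. Robust Linear Regression via Threshold Continuation

For a fixed threshold $\tau$, an AROSI iteration is a descent step for $\|y-Az-u\|_1+\tau\|u\|_0$ [1]. The algorithm in Table I makes one such step and then halves $\tau$, down to a floor $\alpha$. This schedule is close to the first thresholding rule of [6]. Our contribution is its analysis.

**TABLE I: AROSI WITH A HALVING THRESHOLD (H-AROSI)**

> **Input:** $y$, $A$, $\alpha\ge0$.
>
> **Initialization:** Let $z$ minimize $\|y-Az\|_1$. Set $\tau=\max(\alpha,\|y-Az\|_\infty)$.
>
> **Repeat**
>
> Step 1: Set $\tau:=\max(\tau/2,\alpha)$ and $T:=\{i:|(y-Az)_i|>\tau\}$.
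>
> Step 2: If $(y-Az)_{T^c}=0$, stop. Otherwise replace $z$ by any minimizer of $\|(y-Az)_{T^c}\|_1$.
>
> **Until** $\tau=\alpha$.
>
> **Output:** $\hat x=z$ and $\hat E=\{i:|(y-A\hat x)_i|>\alpha\}$.

Without inlier noise we take $\alpha=0$, and the algorithm has no parameters. With noise, one may add the reprojection step of [1], which is a least squares fit on $\hat E^c$.

*Complexity:* The initial residual has ℓ₁ norm at most $\|e+\eta\|_1$. For $\alpha>0$, the algorithm therefore solves at most $2+\log_2\max(1,\|e+\eta\|_1/\alpha)$ linear programs. For $\alpha=0$ and $e\ne0$, under the hypotheses below, it solves at most $2+\log_2(\|e\|_1/e_{\min})$.

## III. Theoretical Analysis

The results of this section are:

1) Exact recovery when $q+b\le2\boldsymbol m(A)$, and sharpness of this bound (Theorem 1 and Proposition 1).
2) Error bounds and support recovery in noise, under a still weaker condition adapted to the design (Theorem 2 and Corollary 1).
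3) For Gaussian designs, recovery from any fixed fraction $\rho<1$ of adversarial outliers with dispersed magnitudes (Corollary 2).

### A. The Trimmed ℓ₁ Fit

*Definition 1 (from [3]):* The leverage constants are $c_j=1-\max_h F_j(h)/\|h\|_1$, where $h$ ranges over the nonzero vectors in the range of $A$. The largest $j$ with $c_j>1/2$ is $\boldsymbol m(A)$.

*Definition 2:* For integers $b,s\ge0$, with $h$ as above, let

$$\gamma(b,s)=\min_h\frac{\|h\|_1-F_b(h)-F_s(h)}{\|h\|_1}.$$

The function $\gamma$ is nonincreasing in both arguments. Its positivity is a form of the truncated null space property of [6].

*Lemma 1:* Let $k=\boldsymbol m(A)$.

a) If $b+s\le2j$, then $\gamma(b,s)\ge2c_j-1$.

b) If $1\le v\le k$, then $2c_{k-v}-1\ge v/m$.

c) $2c_k-1\le1/(k+1)$.

*Lemma 2:* Let $J,T$ be index sets with $\gamma(|J\setminus T|,|J\cup T|)\ge\gamma_0>0$. Every minimizer $z$ of $\|(y-Az)_{T^c}\|_1$ satisfies

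$$D(z)\le\frac{2}{\gamma_0}\|(e+\eta)_{J^c}\|_1 .$$

Both lemmas are proved in Appendix A. Lemma 1a) expresses the principle of [6, Thm. 3.4] and [1, Lemma 1] that a deleted row costs half an outlier. Lemma 2 is a variant of [6, Thm. 3.3]. It controls the fit on the deleted rows too, which allows us to iterate it.

### B. Exact Recovery When Only Outliers Are Present

*Definition 3:* Let $N(a)=|\{i:|e_i|>a\}|$. For $\Gamma>1$, put

$$b_\Gamma=\max_{a>0}\,[N(a/\Gamma)-N(a)],\qquad Q_\Gamma=\max_{a>0}\,[2N(a/\Gamma)-N(a)].$$

Thus $b_\Gamma$ is the largest number of outliers with magnitudes in one window $(a/\Gamma,a]$. The quantity $Q_\Gamma$ counts the outliers in a window twice and those above it once. For every $\Gamma$,

$$q\le Q_\Gamma\le q+b_\Gamma\le2q. \tag{2}$$

**Theorem 1:** Let $\eta=0$ and $k=\boldsymbol m(A)\ge1$. H-AROSI with $\alpha=0$ stops and returns $x$ and $E$ exactly if either of the following holds:

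a) $Q_\Gamma\le2k$, where $\Gamma=96k/(2c_k-1)$.

b) $Q_\Gamma\le(2-\varepsilon)k$, where $2/k\le\varepsilon\le1$ and $\Gamma=3500\,m/(\varepsilon^2k)$.

The theorem is a special case of Theorem 2 and is derived in Appendix C. By (2), part a) applies whenever $q+b_\Gamma\le2k$. It covers every $e$ with $q\le k$, which is the range of [1, Thm. 3], and it allows as many as $2k-1$ outliers.

*Remark 1:* Suppose the magnitudes form $s$ levels, each smaller than the preceding one by a factor $\Gamma$, with $k,k/2,\dots,k/2^{s-1}$ outliers respectively. Then $Q_\Gamma=2k$ and $q=(2-2^{1-s})k$. The count $1.5k$ of [1, Thm. 7] corresponds to $s=2$.

By Lemma 1c), that theorem requires $\|e\|_\infty/e_{\min}>4(k+1)(q-k)$. For a proportional gain over $k$, this ratio grows quadratically in $k$. If $k$ is proportional to $m$, part b) reaches any fixed multiple of $k$ below $2$ with a ratio independent of $m$. Our constants are not optimized, and for particular two-level patterns the gap in [1] can be smaller than $\Gamma$.

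*Proposition 1:* Let $1\le b\le k$ and $\Gamma>1$. There are a design with $\boldsymbol m(A)=k$ and two decompositions $y=Ax+e=Ax'+e'$ with $x\ne x'$, both having $b_\Gamma=b$ and $q+b_\Gamma=2k+1$.

*Proof:* Let $A$ be the all-ones column of length $2k+1$, so that $\boldsymbol m(A)=k$. Put $s=2k+1-2b$ and $R=\Gamma+1$. Let $y$ consist of $b$ zeros, $b$ ones, and $R,R^2,\dots,R^s$. Both $x=0$ and $x'=1$ leave $b+s$ outliers, and in both cases $b_\Gamma=b$. ∎

Hence no estimator can improve the bound $2k$, for any $\Gamma$ or any of these values of $b$.

### C. Both Dense Noise and Sparse Outliers Present

The general theorem has an integer parameter $w$, the number of rows that may be misclassified in each iteration. The algorithm does not need to know $w$, $\gamma_0$ or $\Gamma$.

**Theorem 2:** Let $w\ge0$ be an integer and $\gamma_0>0$. Suppose that

$$\gamma\big(N(a/\Gamma)-N(a)+w,\;N(a/\Gamma)+w\big)\ge\gamma_0 \tag{3}$$

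for all $a>0$, and that

$$\Gamma\ge\max\Big(3,\frac{48q}{\gamma_0(w+1)}\Big),\qquad \alpha\ge\max\Big(4\|\eta\|_\infty,\frac{32\|\eta\|_1}{\gamma_0(w+1)}\Big). \tag{4}$$

Then H-AROSI stops, and:

a) Its output satisfies

$$D(\hat x)\le\frac2{\gamma_0}\Big(\|\eta\|_1+\sum_{i:\,|e_i|\le3\alpha/(2\Gamma)}|e_i|\Big)\le\frac{(w+1)\alpha}{8}.$$

b) With at most $w$ exceptions in total, $\hat E$ excludes every inlier and includes every outlier with $|e_i|>3\alpha/2$.

c) If $w=0$ and $e_{\min}>3\alpha/2$, then $\hat E=E$, and reprojection returns the least squares fit on the true inliers.

The proof is in Appendix B. A sufficient condition for (3) is $\gamma(b_\Gamma+w,q+w)\ge\gamma_0$.

*Corollary 1:* Suppose $A$ and $e$ satisfy the hypotheses of Theorem 1b), and let $\eta$ be arbitrary. If $\alpha\ge1200\,(m/(\varepsilon k))^2\|\eta\|_\infty$, then $D(\hat x)\le\varepsilon k\alpha/16$.

The proof is in Appendix C. For noise entries of size $\sigma$, the threshold required in [1, Thms. 6 and 7] is at least of order $m\sigma$. For fixed $\varepsilon$ and $k$ proportional to $m$, Corollary 1 allows $\alpha=O(\sigma)$ and gives mean prediction error $D(\hat x)/m=O(\sigma)$.

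For particular designs, (3) permits far more than $2\boldsymbol m(A)$ outliers. For $0<u\le1$, define $z_u\ge0$ by $\Pr(|Z|>z_u)=u$, where $Z$ is standard normal. Put $\psi(u)=\exp(-z_u^2/2)$.

*Corollary 2:* Let $0<\beta\le\rho<1$ satisfy $\psi(\beta)+\psi(\rho)<1$. There are positive constants $C,c,\Gamma$, depending only on $\beta$ and $\rho$, with the following property. Let $A$ have i.i.d. standard normal entries, with $m\ge Cn$. With probability at least $1-e^{-cm}$,

$$\|\hat x-x\|_2\le C\alpha$$

holds simultaneously for all $x$ and $\eta$, all $e$ with $q\le\rho m$ and $b_\Gamma\le\beta m$, and all $\alpha\ge C\|\eta\|_\infty$.

The proof is in Appendix D. Taking $\beta=\rho$ gives the threshold $0.239$ of [4]. Since $\psi(\beta)\to0$ as $\beta\to0$, every $\rho<1$ is admissible for some $\beta>0$. Examples are $(\rho,\beta)=(0.5,0.07)$ and $(0.75,0.01)$.

## IV. Computational Limits

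Proposition 1 rests on an ambiguity. We now ask how much further one can go when $\eta=0$ and $x$ is the unique minimizer of $\|y-Az\|_0$. The data are rational, and $L$ is their bit length.

**Theorem 3:** Let $k=\boldsymbol m(A)\ge1$, let $\Gamma$ be as in Theorem 1a), and let $t\ge1$ be an integer. Suppose that $q\le2k$ and $q+b_\Gamma\le2k+t$. From $A$, $y$ and $t$, one can compute a list containing $x$ in time $m^{2t}L^{O(1)}$. In particular, $x$ is recovered if it is the unique minimizer of $\|y-Az\|_0$.

The proof is in Appendix E. The exponent must grow linearly with $t$ under the randomized Exponential Time Hypothesis (ETH). By the sparsification lemma [13], this hypothesis can be stated as follows: for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $n_0$ variables and $m_0$ clauses in time $O(2^{\delta(n_0+m_0)})$.

**Theorem 4:** Assume the randomized ETH. There are constants $c,t_0>0$ such that, for all fixed integers $t\ge t_0$ and $k\ge500t^2$, no bounded-error algorithm solves the following problem in time $O(L^{ct})$.

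> Given $A$ and $y$ such that $\boldsymbol m(A)\ge k$ and exactly one $x$ satisfies $\|y-Ax\|_0\le k+t$, find $x$.

This holds even if every nonzero entry of $y-Ax$ equals $1$.

The proof is in Appendix F.

*Corollary 3:* Assume the randomized ETH, and let $g$ be a nondecreasing integer function with $0\le g(k)\le k$. A polynomial-time algorithm can recover every unique sparsest solution with $q\le\boldsymbol m(A)+g(\boldsymbol m(A))$, on every design, if and only if $g$ is bounded.

*Proof:* If $g$ is bounded, apply Theorem 3 and $b_\Gamma\le q$. If $g$ is unbounded and the algorithm runs in time $O(L^C)$, choose $t\ge\max(t_0,C/c)$, and then $k\ge500t^2$ with $g(k)\ge t$. This contradicts Theorem 4. ∎

An unbounded gain over [1, Thm. 3] in polynomial time therefore needs an assumption beyond uniqueness, such as the dispersion of magnitudes in Theorem 1.

## V. Conclusion

With a halving threshold, AROSI recovers the regression vector on every design when $q+b_\Gamma\le2\boldsymbol m(A)$, and it is stable in noise. The bound cannot be increased by one. If the sparsest solution is unique and $q\le2\boldsymbol m(A)$, it can be increased by any constant in polynomial time, but under the randomized ETH by no unbounded amount. The hard instances have $b_\Gamma=q$. We have not determined the computational limit for unique solutions when $b_\Gamma$ is much smaller than $q$, or the smallest admissible $\Gamma$.

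## Appendices

### A. Proofs of Lemmas 1 and 2

*Lemma 1:* a) The sequence $j\mapsto F_j(h)$ is nondecreasing and concave, so $F_b(h)+F_s(h)\le2F_j(h)$.

b) The mean of the $m-k+v$ smallest values $|h_i|$ is at least the mean of the $m-k$ smallest. Hence $c_{k-v}\ge c_k(m-k+v)/(m-k)$. Since $c_k>1/2$, this gives $2c_{k-v}-1\ge v/(m-k)$.

c) Some nonzero $h$ in the range of $A$ has $F_{k+1}(h)\ge\|h\|_1/2$. Then $F_k(h)\ge\frac{k}{2(k+1)}\|h\|_1$, which gives the claim. ∎

*Lemma 2:* Put $h=A(z-x)$, $\mu=e+\eta$ and $G=(J\cup T)^c$. The set $T^c$ is the disjoint union of $G$ and $J\setminus T$. By optimality and the triangle inequality,

$$\|\mu_G\|_1+\|\mu_{J\setminus T}\|_1\ge\|(\mu-h)_{T^c}\|_1\ge\|h_G\|_1-\|\mu_G\|_1+\|\mu_{J\setminus T}\|_1-\|h_{J\setminus T}\|_1 .$$

Therefore

$$2\|\mu_G\|_1\ge\|h\|_1-\|h_{J\cup T}\|_1-\|h_{J\setminus T}\|_1\ge\gamma_0\|h\|_1.$$

Since $G\subseteq J^c$, the lemma follows. ∎

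### B. Proof of Theorem 2

Call $z'$ a *$\tau$-update* of $z$ if it minimizes the ℓ₁ loss outside $T=\{i:|(y-Az)_i|>\tau\}$.

*Lemma 3:* Assume (4). Let $\tau>0$ and $\tau\ge\alpha$, and suppose that (3) holds at $a=3\tau/2$. If

$$D(z)\le(w+1)\tau/4, \tag{5}$$

then every $\tau$-update $z'$ of $z$ satisfies

$$D(z')\le\frac2{\gamma_0}\Big(\|\eta\|_1+\sum_{i:\,|e_i|\le3\tau/(2\Gamma)}|e_i|\Big)\le\frac{(w+1)\tau}8. \tag{6}$$

*Proof:* By (5), at most $w$ rows have $|(A(z-x))_i|>\tau/4$. Since $\|\eta\|_\infty\le\tau/4$, every other row has $|(y-Az)_i-e_i|\le\tau/2$. On those rows,

$$|e_i|>3\tau/2\ \Rightarrow\ i\in T,\qquad |e_i|\le\tau/2\ \Rightarrow\ i\notin T. \tag{7}$$

Let $J=\{i:|e_i|>a/\Gamma\}$. As $a/\Gamma\le\tau/2$, (7) gives

$$|J\setminus T|\le N(a/\Gamma)-N(a)+w,\qquad|J\cup T|\le N(a/\Gamma)+w.$$

Lemma 2 now yields the first inequality in (6). The middle expression in (6) is at most $2\|\eta\|_1/\gamma_0+3q\tau/(\gamma_0\Gamma)$. By (4), each of these two terms is at most $(w+1)\tau/16$. ∎

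Let $z_0,\tau_0$ be the initial values in Table I. If $\tau_0=0$, then $\alpha=0$, $\eta=0$, and $z_0$ is its own $\tau$-update for every $\tau>0$. Inequality (5) holds for large $\tau$, and repeated use of Lemma 3 gives $D(z_0)=0$. The algorithm stops at once with output $x$.

Now let $\tau_0>0$. For the analysis, extend the run by iterations that leave the estimate unchanged.

- Before the run, insert iterations with thresholds $2^j\tau_0,\dots,2\tau_0,\tau_0$. They have $T=\emptyset$, so $z_0$ is its own update. Take $j$ large enough that (5) holds in the first of them.
- If the algorithm stops in Step 2, then $T$ is the support of the residual. At this threshold and all smaller ones, $T$ stays the same and $z$ is its own update. Continue the schedule to $\alpha$, or forever if $\alpha=0$.

Each threshold is at least half the preceding one. Thus (6) in one iteration implies (5) in the next, and (6) holds throughout. If $\alpha>0$, the last iteration has $\tau=\alpha$, which proves a).

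If $\alpha=0$, then $\eta=0$ by (4). After a stop in Step 2, letting $\tau\to0$ in (6) gives $\hat x=x$. Such a stop must occur: once $\tau<e_{\min}$, (6) gives $z'=x$, and the next iteration has $T=E$. This proves a) and the iteration count in Section II.

For $\alpha>0$, part a) shows that $\hat x$ satisfies (5) with $\tau=\alpha$, so (7) gives b). For $\alpha=0$, b) follows from $\hat x=x$. Finally, (3) for small $a$ gives $\gamma(0,q)>0$, so the rows of $A$ outside $E$ have full column rank. Part c) follows from b). ∎

### C. Proofs of Theorem 1 and Corollary 1

The two arguments of $\gamma$ in (3) sum to at most $Q_\Gamma+2w$, and $q\le Q_\Gamma\le2k$.

For Theorem 1a), take $w=0$ and $\gamma_0=2c_k-1$. Lemma 1a) gives (3), and (4) holds with $\alpha=0$.

For Theorem 1b) and Corollary 1, put $v=\lfloor(\varepsilon k+2)/4\rfloor$. Since $\varepsilon k\ge2$, we have $v\ge1$ and $\varepsilon k/6\le v\le\varepsilon k/2$. Take $w=v-1$. Then

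$$Q_\Gamma+2w\le2k-(4v-2)+2v-2=2(k-v).$$

Lemma 1 gives (3) with $\gamma_0=v/m$. Moreover,

$$\frac{48q}{\gamma_0v}\le\frac{3456\,m}{\varepsilon^2k},\qquad\frac{32\|\eta\|_1}{\gamma_0v}\le1152\Big(\frac m{\varepsilon k}\Big)^2\|\eta\|_\infty .$$

So (4) holds, and Theorem 2 gives $D(\hat x)\le v\alpha/8\le\varepsilon k\alpha/16$. ∎

### D. Proof of Corollary 2

Choose $\delta>0$ with $\rho+\delta<1$ and $\psi(\beta+\delta)+\psi(\rho+\delta)<1$. For $u\in\{\beta+\delta,\rho+\delta,1\}$, let $f_u(g)=F_{\lceil um\rceil}(Ag)/m$.

For a unit vector $g$, the vector $Ag$ is standard normal. The law of large numbers for trimmed sums gives, as $m\to\infty$,

$$\mathbb Ef_u(g)\to\mathbb E\big[|Z|\,\mathbf 1\{|Z|>z_u\}\big]=\sqrt{2/\pi}\,\psi(u).$$

We use three standard facts [19], for a fixed $s\in(0,1)$.

- Since $F_j$ is $\sqrt m$-Lipschitz, $\Pr(|f_u(g)-\mathbb Ef_u(g)|>s)\le2e^{-ms^2/2}$.
- With probability at least $1-e^{-m/2}$, $\|A\|_2\le3\sqrt m$. Each $f_u$ is then 3-Lipschitz.
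- The unit sphere has an $s$-net of size at most $(3/s)^n$.

If $m\ge Cn$ with $C$ large in terms of $s$, a union bound gives $|f_u(g)-\sqrt{2/\pi}\,\psi(u)|\le5s$ for all three $u$ and all unit $g$, with probability at least $1-e^{-cm}$. For $s$ small enough, this implies $\|Ag\|_1\ge m\|g\|_2/2$ for all $g$, and

$$\gamma(\lceil(\beta+\delta)m\rceil,\lceil(\rho+\delta)m\rceil)\ge\gamma_0$$

for some $\gamma_0=\gamma_0(\beta,\rho)\in(0,1]$.

Apply Theorem 2 with $w=\lfloor\delta m\rfloor$, $\Gamma=48/(\gamma_0\delta)$ and $\alpha\ge32\|\eta\|_\infty/(\gamma_0\delta)$. It gives $m\|\hat x-x\|_2/2\le D(\hat x)\le m\alpha/8$. ∎

### E. Proof of Theorem 3

If $e=0$, the initial fit is $x$. Otherwise, $q\le2k$ gives $\gamma(0,q)>0$, so the inlier equations determine $x$. By Cramer's rule, one can compute from $L$ a number $\alpha=2^{-L^{O(1)}}$ with $0<\alpha<e_{\min}$.

Run H-AROSI with this $\alpha$. It makes $L^{O(1)}$ iterations. For $T=\emptyset$ and for each $T$ formed in Step 1, list an ℓ₁ fit outside $T\cup U$ for every index set $U$ with $|U|\le2t-1$. There are at most $m^{2t}$ sets $U$.

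Consider the extended run of Appendix B, with $w=0$ and $\gamma_0=2c_k-1$. All its sets $T$ are among those just used. Call a threshold $\tau$ *good* if $2N(a/\Gamma)-N(a)\le2k$ at $a=3\tau/2$. If every threshold of the run is good, Lemma 3 at $\tau=\alpha$ shows that the last fit, with $U=\emptyset$, is $x$.

Otherwise, consider the first threshold that is not good. Inequality (5) holds on entering this iteration, so (7) gives $\{i:|e_i|>a\}\subseteq T\subseteq E$. Since the threshold is not good,

$$N(a/\Gamma)\ge2k+1-b_\Gamma\ge q-t+1.$$

Hence $|E\setminus T|\le q-N(a)\le t-1+b_\Gamma$. Choose $U\subseteq E\setminus T$ of size $\min(2t-1,|E\setminus T|)$. Then

$$|E\setminus(T\cup U)|+|E\cup T\cup U|\le\max(q,\;q+b_\Gamma-t)\le2k.$$

By Lemmas 1 and 2 with $J=E$, the corresponding fit is $x$. ∎

### F. Proof of Theorem 4

Let $t\ge9$, and put $d=\lfloor t/9\rfloor$ and $q=k+t$. Then $9d\le t\le18d$, $k\ge q/2$ and $q\ge2^{15}d^2$.

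We construct a subspace in which no $k$ coordinates carry half of the ℓ₁ norm, while one of its cosets contains many $q$-sparse vectors. The consistency constraints are those of Blom's symmetric key scheme [14]. Splitting an assignment into overlapping pieces is in the spirit of birthday repetition [15].

*1) Evaluation points.* Let $p$ be a prime, and let $\mathcal P$ be the set of $p^d$ polynomials over $\mathbb F_p$ of degree less than $d$. Draw $\theta_1,\dots,\theta_q\in\mathbb F_p$ independently and uniformly. With probability $1-O_{d,q}(1/p)$, the following holds.

> **(G)** The $\theta_i$ are distinct. For every $R\subseteq\mathcal P$ with $|R|\le2q$, evaluation at $\theta_i$ fails to be injective on $R$ for at most $d|R|$ indices $i$.

Indeed, for a set of size $r$, injectivity fails at no more than $dr^2$ points of $\mathbb F_p$. The probability that at least $dr+1$ of the $\theta_i$ are such points is at most $2^q(dr^2/p)^{dr+1}$. There are at most $p^{dr}$ sets of size $r$, so a union bound applies.

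Assume (G), and let $\Delta_i(R)=|R|-|\{f(\theta_i):f\in R\}|$. We claim that for every $I\subseteq\{1,\dots,q\}$ with $|I|\ge q/2$,

$$\frac1{|I|}\sum_{i\in I}\Delta_i(R)\le\frac{|R|}{16}\qquad\text{whenever }|R|\le2q. \tag{8}$$

This is a weak list-recovery property; see [17] for much stronger ones for random linear codes.

To prove (8), let $r=|R|\ge1$ and keep each member of $R$ independently with probability $r^{-1/2}$. There are at least $\Delta_i(R)/2$ disjoint pairs in $R$ that agree at $\theta_i$. So evaluation at $\theta_i$ is noninjective on the sample with probability at least $1-e^{-\Delta_i(R)/(2r)}\ge\Delta_i(R)/(4r)$. By (G), the expected number of such indices is at most $d\sqrt r$. Therefore

$$\sum_{i=1}^q\Delta_i(R)\le4dr^{3/2}\le4d\sqrt{2q}\,r\le qr/32,$$

which gives (8).

*2) The subspace.* Index $m=qp^d$ coordinates by pairs $(\ell,f)\in\{1,\dots,q\}\times\mathcal P$. The coordinates with a given $\ell$ form block $\ell$. For $h\in\mathbb R^m$ and $u\in\mathbb F_p$, put

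$$h_{\ell\to i}(u)=\sum_{f:\,f(\theta_i)=u}h_{\ell,f}.$$

Call $h$ *consistent* if $h_{\ell\to i}=h_{i\to\ell}$ for all $\ell,i$. Let $V$ be the space of consistent vectors in which every block sums to zero.

*Lemma 4:* Under (G), every nonzero $h\in V$ has $F_k(h)<\|h\|_1/2$.

*Proof:* Let $M_\ell$ be the ℓ₁ norm of block $\ell$, and let $M=\|h\|_1$. Let $I$ index the $\lceil q/2\rceil$ blocks of smallest norm. Let $\bar M$ and $\lambda$ be the mean and the maximum of $M_i$ over $i\in I$. Since block $i$ sums to zero,

$$|h_{\ell\to i}(u)|=|h_{i\to\ell}(u)|\le M_i/2. \tag{9}$$

Fix a block $\ell$ and $1\le s\le\min(q,p^d)$. Order $\mathcal P$ as $f_1,f_2,\dots$ so that the numbers $v_j=|h_{\ell,f_j}|$ are nonincreasing. We show that

$$\sum_{j\le s}v_j\le\frac{s\bar M}2+\min\Big(\frac{2sd}q,\frac14\Big)M_\ell . \tag{10}$$

For the first term of the minimum, (9) bounds $v_j$ by $M_i/2$ plus the magnitudes of the other polynomials that agree with $f_j$ at $\theta_i$. Two distinct polynomials agree at fewer than $d$ points. Averaging over $i\in I$ gives $v_j\le\bar M/2+2dM_\ell/q$.

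For the second term, we use the collision argument for expanders from [16]. Call $j$ *covered at $i$* if $f_j(\theta_i)=f_{j'}(\theta_i)$ for some $j'<j$ with $j'\le s$. The uncovered indices $j\le s$ lie in distinct fibers of evaluation at $\theta_i$, and all other members of those fibers are covered. Apply (9) to these fibers, and then add the covered indices $j\le s$. This gives

$$\sum_{j\le s}v_j\le\frac{sM_i}2+2\sum_{j\text{ covered at }i}v_j. \tag{11}$$

Let $\pi_j$ be the fraction of $i\in I$ at which $j$ is covered. We claim that $\sum_{j\le r}\pi_j\le r/8$ for all $r$. For $r\le s$, apply (8) to $\{f_1,\dots,f_r\}$. For $r>s$, split $\{f_{s+1},\dots,f_r\}$ into at most $r/s$ groups of size at most $s$. Adjoin $f_1,\dots,f_s$ to each group. In each resulting set $R$, at most $\Delta_i(R)$ members are covered at $i$. By (8), each set contributes at most $2s/16$, and the claim follows.

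Since $v_j$ is nonincreasing, summation by parts gives $\sum_j\pi_jv_j\le M_\ell/8$. Averaging (11) over $I$ completes the proof of (10).

Now take any $k$ coordinates, of which $s_\ell$ lie in block $\ell$. We have

$$\min\Big(\frac{2s_\ell d}q,\frac14\Big)M_\ell\le\frac{2s_\ell d}q\lambda+\frac14\max(M_\ell-\lambda,0).$$

At least $q/2$ blocks have norm at least $\lambda$, so $\lambda\le2M/q$. Also,

$$\sum_\ell\max(M_\ell-\lambda,0)\le\sum_{\ell\notin I}(M_\ell-\bar M)=M-q\bar M.$$

Summing (10) over the blocks, and using $q/2\le k\le q$, gives

$$F_k(h)\le\frac{k\bar M}2+\frac{M-q\bar M}4+\frac{4dM}q\le\frac{k+8d}{2q}M<\frac M2 .$$

The last inequality holds because $q-k=t\ge9d$. ∎

*3) The sparse vectors.* Consider a consistent vector $z$ in which every block sums to one. If $\|z\|_0\le q$, then each block $\ell$ has a single nonzero entry, equal to $1$, at some polynomial $f_\ell$. Consistency then says that $f_\ell(\theta_i)=f_i(\theta_\ell)$ for all $\ell,i$.

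These families correspond bijectively to the symmetric matrices $X=(f_\ell(\theta_i))_{\ell,i\le d}$ over $\mathbb F_p$. Indeed, $X$ determines $f_1,\dots,f_d$, and these determine $d$ values of every other $f_\ell$. Conversely, a symmetric $X$ is interpolated by a symmetric polynomial $P$ of degree less than $d$ in each of two variables, and one takes $f_\ell=P(\theta_\ell,\cdot)$.

Represent $\mathbb F_p$ by $\{0,\dots,p-1\}$. On these sparse vectors, the $j$th binary digit of $X_{\ell i}$ equals the real linear functional

$$z\mapsto\sum_{f\in\mathcal P}\mathrm{digit}_j(f(\theta_i))\,z_{\ell,f}. \tag{12}$$

*4) The reduction.* Take a 3-SAT formula with $n_0$ variables and $m_0$ clauses. For each clause, require the sum of its literals to equal $1$ plus two new Boolean variables. This is a linear system in $\nu=n_0+2m_0$ Boolean variables, solvable exactly when the formula is satisfiable.

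Give the variables independent uniform weights in $\{1,\dots,2\nu\}$. By the isolation lemma [18], a nonempty solution set has a unique member of least weight with probability at least $1/2$. For each $W\in\{0,\dots,2\nu^2\}$, add the equation that the total weight is $W$, and proceed as follows.

Let $B=\lceil2\nu/d^2\rceil$ and choose a prime $2^B<p<2^{B+1}$. Draw the $\theta_i$, rejecting if they are not distinct. Assign the $\nu$ variables to distinct positions among the $B$ lowest digits of the entries $X_{\ell i}$ with $\ell\le i\le d$. Let $\mathcal Z$ be the affine space of consistent vectors with block sums one, on which the functionals (12) satisfy the linear system at the assigned positions and vanish at all other digit positions of these entries. By step 3), the vectors in $\mathcal Z$ with at most $q$ nonzero entries correspond bijectively to the Boolean solutions.

If $\mathcal Z$ is empty or a single point, decide directly. Otherwise, use Gaussian elimination to write $\mathcal Z=\{y-Ax\}$, with $A$ of full column rank. The range of $A$ lies in $V$, so under (G), Lemma 4 gives $\boldsymbol m(A)\ge k$. Run the supposed algorithm up to its time bound, and accept if its output satisfies $\|y-Ax\|_0\le q$.

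An unsatisfiable formula is never accepted. For a satisfiable formula, with probability at least $1/2-o(1)$, (G) holds and some $W$ gives exactly one solution. That instance meets the promise of the theorem, with all outliers equal to $1$. A constant number of repetitions therefore decides satisfiability with bounded error.

Finally, $m=qp^d\le q4^d2^{2\nu/d}$. For fixed $k$ and $t$, both $L$ and the construction time are $O(\nu^{C_0}2^{C_0\nu/d})$, where $C_0$ is an absolute constant. If $ct\ge1$, then $t\le18d$ bounds the total time by $2^{18C_0c\nu}$ times a polynomial in $\nu$. Since $\nu\le2(n_0+m_0)$, the choices $c=\delta/(37C_0)$ and $t_0=\max(9,1/c)$ contradict the randomized ETH. ∎
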